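\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\spn}{sp}

\title{Value-at-Risk Is Coherent under Dirichlet Posteriors:\\ A Sharp Threshold for Bayesian Risk MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bayesian risk MDP (BRMDP) of Wang and Zhou, in which Value-at-Risk (VaR) is taken with respect to a Dirichlet posterior on each transition vector. VaR is not coherent in general, and this model was proposed as an alternative to distributionally robust MDPs. We prove that VaR is coherent under Dirichlet posteriors, with finite data and any number of states, and we find the sharp range of risk levels. If every posterior parameter is at least $m>1$, coherence holds for all
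$\alpha\le\alpha^*(m)=\PP\big(\mathrm{Beta}(m,2m)\le\frac{m-1}{3m}\big)$.
This threshold is attained in every dimension $d\ge3$. It is about $0.196$ at $m=2$ and increases to $1/2$. If $d\ge3$ and some parameter equals $1$, coherence fails at every level, but an explicit correction of order $1/n$ restores it, where $n$ is the total posterior count. Below the threshold, a smallest ambiguity set with a posterior guarantee therefore exists, and the BRMDP is exactly the robust MDP built on it. Bayesian risk optimization with VaR and concave rewards is then a convex problem.
\end{abstract}

\section{Introduction}

The transition model of a Markov decision process (MDP) is usually estimated from limited data, and a policy that is optimal for the estimate may perform poorly once deployed. Robust MDPs \cite{iyengar,nilim} guard against this by optimizing the worst case over an ambiguity set. They rest on convex duality, but their policies are conservative when the set is larger than necessary.

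Bayesian risk optimization \cite{wu} and the Bayesian risk MDP (BRMDP) \cite{lin} replace the ambiguity set by a posterior and the worst case by a risk functional. Wang and Zhou \cite{wang} formulated the infinite-horizon BRMDP with Dirichlet posteriors and gave a Q-learning algorithm that solves it from streaming observations. Their aim was to be robust without the conservativeness of an ambiguity set. To admit Value-at-Risk (VaR), the standard example of a risk measure that is not coherent \cite{artzner}, they dropped sub-additivity from their assumptions. Two questions remain. How does this model compare with the best possible ambiguity set? And must convexity be given up in order to use it?

Both questions depend on whether the posterior quantile of $p^\top v$ is concave in $v$, where $p$ is the unknown transition vector. Gupta \cite{gupta} showed that a smallest ambiguity set with a posterior guarantee exists exactly when it is. Since this can fail, he developed sets that are within a constant factor of an asymptotically optimal one. Petrik and Russel \cite{petrik} tailor Bayesian ambiguity sets to particular value functions. Lobo et al.\ \cite{lobo} use the VaR Bellman operator for the percentile criterion, ask which ambiguity sets are optimal, and describe the sets behind this operator in the Gaussian limit. Song, Wang and Zhou \cite{song} prove asymptotic normality and regret bounds for the quantile BRMDP. To our knowledge, no condition was known under which a Dirichlet quantile is exactly concave when there are three or more outcomes.

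The same concavity is studied in chance-constrained programming and in convex geometry, where it expresses the existence of a floating body in the sense of Dupin (see the survey \cite{nagy}). For $\alpha\le1/2$ it holds for Gaussian vectors \cite{kataoka}, for uniform distributions on symmetric convex bodies \cite{meyer}, and for symmetric log-concave distributions \cite{lagoa,bobkov}. These results use central symmetry, which Dirichlet posteriors lack. For gamma variables, Bock et al.\ \cite{bock} and Sz\'ekely and Bakirov \cite{szekely} obtained Schur-convexity and extremal tail bounds. We borrow their device of writing derivatives of a distribution function as densities of sums with extra exponential terms. Schur-convexity compares two coordinates at a time, whereas concavity requires control of the whole Hessian.

In this paper we find the sharp threshold for coherence in terms of the smallest Dirichlet parameter (Theorem~\ref{thm:main}). It does not depend on the dimension. For example, under the uniform prior, VaR is coherent at every level up to $0.196$ as soon as each outcome has been observed once. When some outcome is unobserved, a correction of order $1/n$ gives coherence (Theorem~\ref{thm:cap}). It follows that below the threshold the BRMDP is itself a robust MDP, and is the least conservative one whose ambiguity sets carry the posterior guarantee (Theorem~\ref{thm:robust}). The proof diagonalizes the Hessian explicitly and then solves an extremal problem over all dimensions and parameters.

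\section{Preliminary and Problem Statement}

\subsection{BRMDP with VaR}

Let $\Delta_d$ be the probability simplex in $\R^d$ and let $p\sim\mathrm{Dirichlet}(\phi)$. As in \cite{wang}, we assume throughout that $\phi_i\ge1$ for all $i$. Write $n=\sum_i\phi_i$. For $\alpha\in(0,1)$ and $v\in\R^d$, define
\[
\nu^\phi_\alpha(v)=\VaR_\alpha(p^\top v)=\inf\{x:\PP(p^\top v\le x)\ge\alpha\}.
\]
We write $\nu$ when $\phi$ and $\alpha$ are clear. This function is monotone and positively homogeneous, and $\nu(v+x\one)=\nu(v)+x$. In particular it is $1$-Lipschitz in the sup norm. Since $v$ represents rewards, we call a function with these properties \emph{coherent} if it is also concave on $\R^d$. Coherence thus refers to the random variables $p^\top v$, which are the only ones that a Bellman update evaluates.

Consider finite state and action spaces $\calS$ and $\calA$, a reward with $|r(s,a,s')|\le\bar R$, and a discount factor $\gamma\in[0,1)$. Each pair $(s,a)$ has a Dirichlet posterior $\phi_{s,a}$ on its set of possible successors. The BRMDP value of a stationary policy $\pi$ is the unique solution of
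\begin{equation}\label{eq:bellman}
V^{\phi,\pi}(s)=\sum_a\pi(a|s)\,\nu^{\phi_{s,a}}_\alpha\big(r(s,a,\cdot)+\gamma V^{\phi,\pi}\big).
\end{equation}
The optimal value $V^{\phi,*}$ solves the same equation with a maximum over $a$. Both right-hand sides are monotone $\gamma$-contractions \cite{wang}. We write $V^{P,\pi}$ for the ordinary value of $\pi$ under a transition kernel $P$.

\subsection{Ambiguity Sets with Posterior Guarantee}

\begin{definition}\textbf{(Valid ambiguity set)}
A nonempty compact convex set $\calU\subseteq\Delta_d$ is \emph{$\alpha$-valid} if
\[
\PP\Big(p^\top v\ge\min_{p'\in\calU}p'^\top v\Big)\ge1-\alpha\qquad\text{for every }v\in\R^d.
\]
\end{definition}

This is the guarantee of \cite{gupta} for linear constraints. It is equivalent to $\min_{p'\in\calU}p'^\top v\le\nu(v)$ for all $v$. Any compact convex set of posterior mass at least $1-\alpha$ is valid, including a Kullback--Leibler or Wasserstein ball of that mass. Define also
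\[
\calD_\alpha(\phi)=\{p'\in\Delta_d:\ p'^\top v\ge\nu^\phi_\alpha(v)\text{ for all }v\in\R^d\},
\]
the set of points whose halfspace depth under the posterior is at least $\alpha$. The next equivalence is essentially from \cite{gupta}.

\begin{proposition}\label{prop:equiv}
The following are equivalent:
\begin{enumerate}
\item $\nu$ is coherent.
\item $\nu(v)=\min_{p'\in\calD_\alpha(\phi)}p'^\top v$ for all $v$.
\item Some $\alpha$-valid set is contained in every $\alpha$-valid set.
\end{enumerate}
When they hold, the smallest valid set is $\calD_\alpha(\phi)$.
\end{proposition}

Our problem is to decide when these conditions hold. All proofs are in the Appendix.

\section{Coherence of VaR under Dirichlet Posterior}

\subsection{Sharp Threshold for the Risk Level}

Let $I_x(a,b)=\PP(\mathrm{Beta}(a,b)\le x)$, and for $m>1$ put
\[
\alpha^*(m)=I_{\frac{m-1}{3m}}(m,2m).
\]

\begin{theorem}\label{thm:main}\textbf{(Coherence of VaR)}
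\begin{enumerate}
\item Let $m>1$. If $\phi_i\ge m$ for all $i$ and $0<\alpha\le\alpha^*(m)$, then $\nu^\phi_\alpha$ is coherent on $\R^d$, for every $d$.
\item If $\nu_\alpha^\phi$ is coherent, then for all distinct $i,j,k$,
\[
\alpha\le I_{\frac{\phi_i-1}{\phi_i+\phi_j+\phi_k}}(\phi_i,\phi_j+\phi_k).
\]
\end{enumerate}
In particular, if the smallest parameter is $m>1$ and occurs at least three times, then $\nu^\phi_\alpha$ is coherent if and only if $\alpha\le\alpha^*(m)$. If $d\ge3$ and some $\phi_i=1$, it is coherent for no $\alpha\in(0,1)$.
\end{theorem}

We have
\[
\alpha^*(2)=1-2(5/6)^5\approx0.196,\qquad\alpha^*(3)\approx0.254,\qquad\alpha^*(10)\approx0.364.
\]
The threshold is nondecreasing in $m$ by Lemma~\ref{lem:beta}, and it tends to $1/2$ by the central limit theorem. The Gaussian range is therefore recovered in the limit. The theorem needs no balance among the parameters, so the posterior may be strongly skewed. Geometrically, part 1 says that every hyperplane cutting off posterior mass $\alpha$ touches $\calD_\alpha(\phi)$.

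\subsection{Correction for Unobserved Transitions}

Under the uniform prior, a transition that has never been observed has $\phi_i=1$. To cover this case, define
\[
\kappa^\phi(v)=\frac{\phi^\top v-\max_iv_i+2\min_iv_i}{n+1},
\qquad
\tilde\nu^\phi_\alpha(v)=\min\{\nu^\phi_\alpha(v),\kappa^\phi(v)\}.
\]
Thus $\kappa^\phi$ is the posterior mean after one count is removed from the best outcome and two are added to the worst. Let $\spn(v)=\max_iv_i-\min_iv_i$.

\begin{theorem}\label{thm:cap}\textbf{(Coherence of capped VaR)}
For every $d$, every $\phi\ge\one$ and every $\alpha\in(0,1)$, the function $\tilde\nu^\phi_\alpha$ is coherent. If $\alpha\le1/2$, then
\[
0\le\nu^\phi_\alpha(v)-\tilde\nu^\phi_\alpha(v)\le\frac{6\spn(v)}{n}\qquad\text{for all }v.
\]
\end{theorem}

Hence $\tilde\nu^\phi_\alpha$ is the worst-case expectation over an $\alpha$-valid set, which we denote by $\tilde\calD_\alpha(\phi)$. For $\alpha\le1/2$, no valid set improves on it by more than $6\spn(v)/n$ in any direction. By comparison, the gap between the posterior mean and VaR is typically of order $n^{-1/2}$.

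\subsection{Main Steps of the Analysis}\label{sec:steps}

Let $G_i\sim\mathrm{Gamma}(\phi_i,1)$ be independent, so that $p$ has the law of $G/\one^\top G$. Put
\[
F(w)=\PP(w^\top G\le0).
\]
For nonconstant $v$, the quantile $\nu(v)$ lies strictly between $\min_iv_i$ and $\max_iv_i$, and it is the unique $x$ with $F(v-x\one)=\alpha$.

Call $(\phi,w)$ \emph{admissible} if $w$ has entries of both signs and $\sum_{i:w_i\ne0}\phi_i>2$. Call it \emph{regular} if, in addition, the $w_i$ are distinct and nonzero. At admissible pairs $F$ is twice continuously differentiable, and concavity of $\nu$ reduces to the condition
\begin{equation}\label{eq:C}
h^\top\nabla^2F(w)\,h\ge0\quad\text{whenever}\quad h^\top\nabla F(w)=0.\tag{C}
\end{equation}
Let $f$ be the density of $w^\top G$, and define
\[
g(u)=\int_0^\infty f(-ut)e^{-t}\,dt,\qquad K(u)=1+\sum_i\frac{\phi_iw_i}{u-w_i}.
\]
For a regular pair, a \emph{gap} is an open interval between two consecutive values of $w$ that have the same sign. There are $d-2$ gaps. Each contains exactly one zero of $K$ (Lemma~\ref{lem:K}), which we call a \emph{gap zero}. The two theorems follow from two propositions.

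\begin{proposition}\label{prop:local}\textbf{(Local criterion)}
If $(\phi,w)$ is regular and $g'(c)<0$ at every gap zero $c$, then \eqref{eq:C} holds.
\end{proposition}

\begin{proposition}\label{prop:extremal}\textbf{(Extremal bound)}
Let $(\phi,w)$ be regular with $\phi_i\ge m>1$ for all $i$. If $g'(c)\ge0$ at some gap zero $c$, then $F(w)\ge\alpha^*(m)$.
\end{proposition}

For Proposition~\ref{prop:local}, we show that the vectors $(w_i/(c-w_i))_i$, with $c$ ranging over the zeros of $K$, are orthogonal with respect to the Hessian. The calculation uses the Euler--Poisson relations for Dirichlet averages \cite{carlson}. The idea of building orthogonal vectors from the critical points of a product of powers comes from the theory of hypergeometric integrals \cite{varchenko}. For Proposition~\ref{prop:extremal}, we minimize $F$ over all pairs that violate the criterion and show that the minimum is a Beta probability.

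\section{Robustness Analysis of BRMDP}

Let $\calD^\phi=\prod_{s,a}\calD_\alpha(\phi_{s,a})$ and $\tilde\calD^\phi=\prod_{s,a}\tilde\calD_\alpha(\phi_{s,a})$. Let $\underline n=\min_{s,a}\|\phi_{s,a}\|_1$.

\begin{theorem}\label{thm:robust}\textbf{(BRMDP is the least conservative valid robust MDP)}
\begin{enumerate}
\item Suppose all posterior parameters are at least $m>1$ and $\alpha\le\alpha^*(m)$. Then $\calD_\alpha(\phi_{s,a})$ is the smallest $\alpha$-valid set for each $(s,a)$. For every reward, discount factor and stationary policy,
\[
V^{\phi,\pi}=\min_{P\in\calD^\phi}V^{P,\pi},\qquad
V^{\phi,*}=\max_\pi\min_{P\in\calD^\phi}V^{P,\pi}=\min_{P\in\calD^\phi}\max_\pi V^{P,\pi}.
\]
The extrema are attained simultaneously at all states.
\item For arbitrary parameters at least $1$ and $\alpha\le1/2$, every stationary policy satisfies
\[
0\le V^{\phi,\pi}-\min_{P\in\tilde\calD^\phi}V^{P,\pi}\le\frac{12\bar R}{(1-\gamma)^2\,\underline n}.
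\]
\item For $m>1$ and $\alpha>\alpha^*(m)$, there is a BRMDP with all parameters equal to $m$ whose value, as a function of the reward, is not the worst-case value over any fixed set of kernels.
\end{enumerate}
\end{theorem}

The set $\calD^\phi$ depends only on the posterior and the risk level. Observations can only increase $\phi$. Once the hypothesis of part 1 holds, it therefore holds at every later stage of every data stream, whatever the behavior policy. With two prior counts per transition and $\alpha\le0.196$, it holds before any data arrive.

This also describes the data-conditional optimal Q-function $Q^{\omega,*}$, the target of the Q-learning algorithm in \cite{wang}. Its limiting posterior is a point mass at the true transition vector for pairs observed infinitely often, and is Dirichlet for the other pairs. Under the hypothesis of part 1, $Q^{\omega,*}$ is thus a robust Q-function, with singleton ambiguity sets at the former pairs and depth regions at the latter.

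Coherence also gives convexity when states and actions are continuous. Let $\mathcal X$ be a convex state space and $\mathcal Z$ a convex set of feasible state-action pairs, with at least one action at each state. A noise $i\in\{1,\dots,d\}$, whose law has posterior $\mathrm{Dirichlet}(\phi)$, produces the reward $r_i(x,a)$ and the next state $T_i(x,a)\in\mathcal X$.

\begin{corollary}\label{cor:convex}
Suppose each $r_i$ is bounded and concave, each $T_i$ is affine, $\min_i\phi_i\ge m>1$ and $\alpha\le\alpha^*(m)$. Then the unique bounded solution of
\[
Q(x,a)=\nu_\alpha^\phi\Big(\big(r_i(x,a)+\gamma\sup_bQ(T_i(x,a),b)\big)_{i=1}^d\Big)
\]
is concave on $\mathcal Z$. With $\tilde\nu^\phi_\alpha$ in place of $\nu^\phi_\alpha$, this holds for all $\phi\ge\one$ and all $\alpha$.
\end{corollary}

The case $\gamma=0$ is Bayesian risk optimization \cite{wu} with VaR on a finite sample space. In the stated range it is a convex problem, so every local optimum is global.

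\section{Conclusion and Limitation}

We determined the sharp, dimension-free range of risk levels on which VaR is coherent under Dirichlet posteriors. On this range the BRMDP coincides with the robust MDP built on the smallest valid ambiguity sets. For all other risk-averse levels, and for posteriors with unobserved transitions, it is within $O(1/\underline n)$ of a robust MDP with valid sets.

The threshold is sharp as a function of the smallest parameter, but a particular posterior in which this value occurs only once or twice may allow a larger level. Validity is a guarantee for each Bellman update, and we do not claim that the total return has posterior coverage $1-\alpha$. Finally, the proof uses the gamma representation of the Dirichlet distribution and does not cover other posterior families.

\appendix

\section{Gamma Representation of Dirichlet Posterior}

Throughout this appendix $(\phi,w)$ is admissible. Square brackets denote divided differences: $g[u,u']=(g(u)-g(u'))/(u-u')$, $g[u,u]=g'(u)$, and similarly in the second order.

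\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Explanation\\
\midrule
$F,\ f,\ g,\ K$ & As defined in Section~\ref{sec:steps}\\
$q$ & Negative gradient $-\nabla_wF$\\
$H$ & Hessian $\nabla_w^2F$\\
$S(u)$ & $\sum_iq_iw_i/(u-w_i)$\\
$u^*$ & Maximizer of $g$ (Lemma~\ref{lem:unimodal})\\
\bottomrule
\end{tabular}
\end{center}

For imaginary $z$, let
\[
L(z)=\E e^{-zw^\top G}=\prod_j(1+zw_j)^{-\phi_j},\qquad
\langle h(z)\rangle=\frac1{2\pi}\int_\R h(\mathrm it)L(\mathrm it)\,dt.
\]
On the imaginary axis, $|1+zu|\ge\max\{1,|zu|\}$ for real $u$. Admissibility gives $|L(z)|=O((1+|z|)^{-2-\varepsilon})$ for some $\varepsilon>0$, locally uniformly in $(\phi,w)$. These bounds justify the differentiations under $\langle\cdot\rangle$ below. We will use
\begin{equation}\label{eq:dL}
\partial_{w_j}L=-\frac{\phi_jz}{1+zw_j}L,\qquad
\partial_{\phi_j}L=-\Big(\int_0^{w_j}\frac{z\,du}{1+zu}\Big)L.
\end{equation}

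\begin{lemma}\label{lem:deriv}
The density $f$ is $C^1$, and $F$ is $C^2$ in $w$. The functions $F$, $g(u)$ and $g'(u)$ are jointly continuous in $(\phi,w,u)$. Moreover,
\begin{gather}
q_i=\phi_ig(w_i)>0,\qquad H_{ij}=-\phi_i(\phi_j+\delta_{ij})\,g[w_i,w_j],\label{eq:qH}\\
q^\top w=0,\qquad Hw=q,\label{eq:euler}\\
ug'(u)+K(u)g(u)=S(u)\qquad(u\in\R\setminus\{w_1,\dots,w_d\}).\label{eq:ode}
\end{gather}
\end{lemma}

\begin{proof}
Fourier inversion gives $f(y)=\langle e^{zy}\rangle$ and $F=\frac12+\mathrm{p.v.}\langle1/z\rangle$. Hence
\[
g(u)=\Big\langle\frac1{1+zu}\Big\rangle,\qquad
g[u,u']=-\Big\langle\frac z{(1+zu)(1+zu')}\Big\rangle.
\]
Dominated convergence and \eqref{eq:dL} give the regularity claims and \eqref{eq:qH}. Here $g>0$ because $w$ has both signs, so that $f>0$ on $\R$. Since $F$ is homogeneous of degree $0$, Euler's identity gives \eqref{eq:euler}.

The derivative of $zL(z)/(1+zu)$ integrates to zero along the imaginary axis. This says
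\[
\Big\langle\frac1{(1+zu)^2}\Big\rangle+\sum_i\phi_iw_i\,g[u,w_i]=0.
\]
The first term equals $g(u)+ug'(u)$, and \eqref{eq:ode} follows.
\end{proof}

Suppose $w=v-\nu(v)\one$ is admissible. By the implicit function theorem, $\nu$ is $C^2$ near $v$. Differentiating $F(v-\nu(v)\one)=\alpha$ twice gives
\begin{equation}\label{eq:hessnu}
h^\top\nabla^2\nu(v)\,h=-\frac{\bar h^\top H\bar h}{q^\top\one},
\qquad\bar h=h-\frac{q^\top h}{q^\top\one}\one\in q^\perp.
\end{equation}
So $\nabla^2\nu(v)\preceq0$ if and only if \eqref{eq:C} holds at $w$. Also, $q$ and $H$ are continuous and $q\ne0$, so \eqref{eq:C} passes to admissible limits.

\begin{lemma}\label{lem:unimodal}
There is $u^*\in\R$ such that $g'>0$ on $(-\infty,u^*)$ and $g'<0$ on $(u^*,\infty)$.
\end{lemma}

\begin{proof}
Gamma densities with shape at least $1$ are log-concave, so $f$ is log-concave. Replacing $w$ by $-w$ if necessary, assume that $f$ has a mode $y_0\ge0$. We have $g'(u)=-\int_0^\infty f'(-ut)te^{-t}dt$, which is negative for $u>0$. For $u<0$,
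\[
u^2e^{-y_0/u}g'(u)=-\int_0^\infty yf'(y)e^{(y-y_0)/u}\,dy.
\]
Since $(y-y_0)f'(y)\le0$, the right-hand side is strictly decreasing in $u$. Thus $g'$ has at most one zero on $(-\infty,0)$, where it changes from positive to negative.

If $f'(0)=0$, we may take $y_0=0$, and the display shows $g'>0$ on $(-\infty,0)$. Then $u^*=0$. Otherwise $g'(0)=-f'(0)<0$. As $g>0$ and $g(-\infty)=0$, a negative zero exists in this case.
\end{proof}

\begin{lemma}\label{lem:mode}
If $c\le0$ and $\phi^\top w+2c>\max_iw_i$, then $g'(c)<0$.
\end{lemma}

\begin{proof}
We have $-g'(c)=\langle z/(1+zc)^2\rangle$. This is the value of $f'(0)$ for the pair obtained by appending a coordinate with parameter $2$ and value $c$. It therefore suffices to show that $\phi^\top w>\max_iw_i$ implies $f'(0)>0$.

Let $f_i(y)=\int_0^\infty f(y-w_it)e^{-t}dt$, so that $w_if_i'=f-f_i$. Size-biasing $G_i$ adds an independent exponential variable to it, which gives $yf(y)=\sum_i\phi_iw_if_i(y)$. At a mode $y_0$, this identity and its derivative read
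\[
(\phi^\top w-y_0)f(y_0)=\sum_iw_i\,\phi_i(f-f_i)(y_0),\qquad
f(y_0)=\sum_i\phi_i(f-f_i)(y_0).
\]
Since $f_i(y_0)\le f(y_0)$, the number $\phi^\top w-y_0$ is a convex combination of the $w_i$. Hence every mode is positive, and log-concavity gives $f'(0)>0$.
\end{proof}

\begin{lemma}\label{lem:K}
Let $(\phi,w)$ be regular. Each gap contains exactly one zero $c$ of $K$, and $cK'(c)<0$. Moreover, $K<0$ on the \emph{central interval} between the largest negative and the smallest positive value of $w$.
\end{lemma}

\begin{proof}
At the two ends of a gap, $K$ has infinite limits of opposite signs, so it has a zero in the gap. At such a zero $c$, put $\xi_i=w_i/(c-w_i)$. Then $\sum_i\phi_i\xi_i=-1$, and
\[
cK'(c)=-\sum_i\phi_i\xi_i(\xi_i+1)=1-\sum_i\phi_i\xi_i^2.
\]
This is negative, because the endpoint of the gap farther from $0$ has $|\xi_i|>1$. So $K'$ has the same strict sign at all zeros in the gap, and there is only one.

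On the central interval, every $w_i/(u-w_i)$ is negative, and those with $uw_i\le0$ are at most $-1$. Hence $K(u)<0$.
\end{proof}

\section{Technical Proofs}

We begin with a comparison of Beta probabilities.

\begin{lemma}\label{lem:beta}
Let $a\ge m>1$.
\begin{enumerate}
\item If $b\ge2m$, then $I_{(a-1)/(a+b)}(a,b)\ge\alpha^*(m)$.
\item If $b>1$, then $I_{(a-1)/(a+b-2)}(a,b)\ge\alpha^*(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\sim\mathrm{Beta}(a,b)$ and $A=a-1$. In case 1, put $Z=\frac{b+1}A\frac X{1-X}$ and $\beta=\frac1{b+1}$. In case 2, put $Z=\frac{a+b-2}AX$ and $\beta=-\frac1{a+b-2}$. In both cases the probability in question is $\PP(Z\le1)$, and $Z$ has density proportional to $z^A(1+A\beta z)^{-A-1/\beta}$.

Let $\tau=\sqrt{1/A+\beta}$. Let $h$ be the density of $(Z-1)/\tau$, multiplied by a constant so that $h(0)=1$. Its support has left endpoint $-1/\tau$, and inside the support
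\[
-(\log h)'(t)=\frac t{\psi(t)},\qquad\psi(t)=(1+\tau t)(1+\beta t/\tau)>0.
\]
Mark with a star the quantities of case 1 with $(a,b)=(m,2m)$. Then $\beta\le\beta_*$ and $\tau\le\tau_*$. The function $(\psi(t)-\psi_*(t))/t$ is affine with slope $\beta-\beta_*\le0$. It is nonpositive at $t_0=-1/\tau_*$, where $\psi(t_0)\ge0=\psi_*(t_0)$. It is therefore nonpositive on $[t_0,\infty)$.

Thus $\psi\ge\psi_*$ on $(t_0,0)$ and $\psi\le\psi_*$ on $(0,\infty)$. Integrating from $0$ gives $h\ge h_*$ on $(-\infty,0)$ and $h\le h_*$ on $(0,\infty)$. Hence $\PP(Z\le1)\ge\PP(Z_*\le1)=\alpha^*(m)$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:equiv}}

\begin{proof}
A finite, concave and positively homogeneous function is the minimum of the linear functions that dominate it. Since $\nu(v)\ge\min_iv_i$, their coefficient vectors lie in $\Delta_d$. Thus 1 implies 2.

Under 2, the set $\calD_\alpha(\phi)$ is valid. Any valid $\calU$ satisfies $\min_{\calU}p'^\top v\le\min_{\calD_\alpha(\phi)}p'^\top v$ for all $v$, so it contains $\calD_\alpha(\phi)$ by separation. This gives 3.

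Finally, let $\calU$ be a smallest valid set. For each $v$, the set $\{p'\in\Delta_d:p'^\top v\ge\nu(v)\}$ has posterior mass at least $1-\alpha$. It is valid, so it contains $\calU$. Therefore $\min_\calU p'^\top v=\nu(v)$, and $\nu$ is concave.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:local}}

\begin{proof}
If $d=2$, then $q^\perp=\R w$ and $w^\top Hw=0$. So let $d\ge3$.

\textbf{Step 1: orthogonal vectors.} The rational function $K$ has $d$ complex zeros, counted with multiplicity, and none is a $w_i$. For a zero $c$, put $\xi^c_i=w_i/(c-w_i)$. Vectors belonging to distinct zeros are linearly independent, by Cauchy's determinant formula. We have
\[
(c-w_i)\xi^c_j=w_j+(w_j-w_i)\xi^c_j,\qquad H_{ij}(w_j-w_i)=q_i\phi_j-\phi_iq_j,
\]
where the second identity comes from \eqref{eq:qH}. With $Hw=q$, these give
\[
(c-w_i)(H\xi^c)_i=q_iK(c)-\phi_iS(c)=-\phi_iS(c).
\]
For any two zeros $c,c'$, it follows that
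\[
(\xi^{c'})^\top H\xi^c=-S(c)\sum_i\frac{\phi_iw_i}{(c-w_i)(c'-w_i)}=S(c)K[c,c'].
\]
This vanishes if $c\ne c'$. For a real zero, \eqref{eq:ode} gives
\begin{equation}\label{eq:diag}
(\xi^c)^\top H\xi^c=cK'(c)\,g'(c).
\end{equation}
By Lemma~\ref{lem:K} and the hypothesis, this is positive at the $d-2$ gap zeros. Thus $H$ is positive definite on the span $\mathcal E$ of their vectors.

\textbf{Step 2: the other two zeros.} We find a real vector $e\ne0$ that is $H$-orthogonal to $\mathcal E$ and satisfies $e^\top He\ge0$.

If the two zeros are a non-real pair $c,\bar c$, write $\xi^c=e'+\mathrm ie''$. The vectors $e',e''$ are linearly independent, and $e'^\top He'+e''^\top He''=(\xi^{\bar c})^\top H\xi^c=0$. So one of them will do. If the two zeros coincide, then $K'(c)=0$ and we take $e=\xi^c$.

Otherwise they are real, say $c_1<c_2$. By Lemma~\ref{lem:K} they lie outside $[\min_iw_i,\max_iw_i]$. On each of the two outer half-lines, $K$ is positive near both ends. So the zeros lie on the same half-line, and $K'(c_1)<0<K'(c_2)$.
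\begin{itemize}
\item If they are positive, then $c_1$ exceeds every gap zero and hence exceeds $u^*$. So \eqref{eq:diag} is positive at $c_1$.
\item If they are negative, the two values of \eqref{eq:diag} have the signs of $g'(c_1)$ and $-g'(c_2)$. By Lemma~\ref{lem:unimodal}, these are not both negative.
\end{itemize}

\textbf{Step 3: conclusion.} The form $H$ is positive semidefinite on the hyperplane $\mathcal E+\R e$, so it has at most one negative eigenvalue. Suppose $q^\top h=0$ and $h^\top Hh<0$. Then $H$ is positive semidefinite on $\mathcal M=\{x:h^\top Hx=0\}$, and $\R^d=\mathcal M\oplus\R h$. By \eqref{eq:euler}, $w\in\mathcal M$ and $w^\top Hw=0$. The Cauchy--Schwarz inequality on $\mathcal M$ shows that $w$ is $H$-orthogonal to $\mathcal M$. It is also $H$-orthogonal to $h$, so $Hw=0$. This contradicts $Hw=q\ne0$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:extremal}}

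\begin{proof}
\textbf{Proof sketch.} We minimize $F$ over a class that contains the given pair and the relevant limiting cases. At a minimizer, $1/g$ agrees with a quadratic polynomial at all the $w_i$. Equation \eqref{eq:ode} then leaves at most three coordinates. A variation of $\phi$ and a reflection argument exclude three coordinates, and Lemma~\ref{lem:beta} handles two.

\textbf{Formal proof.} Let $M$ be the sum of the parameters of the given pair. A \emph{candidate} is a triple $(\phi,w,c)$, of any dimension, such that $(\phi,w)$ is regular,
\[
\min_i\phi_i\ge m,\qquad\sum_i\phi_i\le M,\qquad c\le0,\qquad g'(c)\ge0,
\]
and one of the following holds:
\begin{enumerate}
\item[(a)] $c=0$;
\item[(b)] $c=w_i$ for some $i$ with $\phi_i\ge2m$;
\item[(c)] $c$ is a gap zero.
\end{enumerate}
The given pair yields a candidate of type (c) if its gap zero is negative. If the gap zero is positive, then $g'(0)>0$ by Lemma~\ref{lem:unimodal}, and the pair yields a candidate of type (a). It suffices to prove $F\ge\alpha^*(m)$ for all candidates.

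\textbf{Step 1: the minimum of $F$ is attained.} The class and $F$ are invariant under positive scaling of $(w,c)$, so normalize $\max_i|w_i|=1$. The dimension is at most $M/m$. Take a minimizing sequence of fixed dimension and type, with the coordinates of $w$ in increasing order, along which $(\phi,w,c)$ converges.

The limit $w$ has a positive entry, since otherwise $F\to1$, whereas the infimum is less than $1$. It also has a negative entry. Otherwise the limit would have $c=0$ and $\phi^\top w\ge m>1=\max_iw_i$, and Lemma~\ref{lem:mode} would give $g'(c)<0$ far along the sequence. So the limit is admissible, and $F$ and $g'(c)$ converge.

In the limit, delete the zero coordinates and merge equal coordinates by adding their parameters. This changes none of $F$, $g$ and $K$, and it produces a regular pair. If the limiting $c$ is $0$, we have type (a). If it is negative, a sequence of type (b) has a limit of type (b). For a sequence of type (c), consider the two endpoints of its gap.
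\begin{itemize}
\item If both tend to the limiting $c$, they merge, and we have type (b).
\item If exactly one does, all unbounded terms of $K(c)$ have the same sign. This contradicts $K(c)=0$.
\item If neither does, then $K(c)=0$ in the limit and $\min_iw_i<c<0$. By Lemma~\ref{lem:K}, $c$ is not in the central interval, so we have type (c).
\end{itemize}
From now on, $(\phi,w,c)$ is a minimizing candidate.

\textbf{Step 2: first-order conditions.} For nearby pairs, continue $c$ according to its type: keep it at $0$, keep it equal to the same coordinate, or follow the simple zero of $K$. Let $\theta(\phi,w)$ be the resulting value of $g'(c)$. It is a $C^1$ function.

If $\theta>0$, a small increase of one coordinate of $w$ gives a candidate with smaller $F$. Hence $\theta=0$, that is, $c=u^*$. If $\nabla_w\theta$ and $\nabla_wF$ were linearly independent, we could decrease $F$ while keeping $\theta=0$. Since $\nabla_wF\ne0$, there is $\lambda\in\R$ with
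\begin{equation}\label{eq:lagrange}
\nabla_w\theta=\lambda\nabla_wF.
\end{equation}

Let $w_j\ne c$. By \eqref{eq:dL}, the derivative of $g'(c)$ in $w_j$, with $c$ held fixed, is $\phi_jg[c,c,w_j]$. As $g'(c)=0$, this equals $\phi_j(g(w_j)-g(c))/(w_j-c)^2$. In type (c) the point $c$ also moves, with $\partial_{w_j}c=-\phi_jc/\big(K'(c)(w_j-c)^2\big)$. Therefore
\[
\partial_{w_j}\theta=\phi_j\frac{g(w_j)-C}{(w_j-c)^2},\qquad
C=\begin{cases}g(c)&\text{in types (a) and (b)},\\ g(c)+cg''(c)/K'(c)&\text{in type (c)}.\end{cases}
\]
Put $J(u)=1+\lambda(u-c)^2$. Then \eqref{eq:lagrange} gives
\begin{equation}\label{eq:quad}
g(w_j)J(w_j)=C\qquad\text{for all }j.
\end{equation}
For the coordinate equal to $c$ in type (b), this holds by the definition of $C$. Also $C\ne0$. This is clear in types (a) and (b). In type (c) there are at least three coordinates, and the nonzero polynomial $J$ cannot vanish at all of them.

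\textbf{Step 3: at most three coordinates.} Let $\sigma=\sum_jq_jw_j^2>0$. By \eqref{eq:quad}, $C\phi_j=q_jJ(w_j)$. Using $J[u,w_j]=\lambda(u+w_j-2c)$ and $q^\top w=0$, we get
\[
C\,(K(u)-1)=\sum_j\frac{q_jw_jJ(w_j)}{u-w_j}=J(u)S(u)-\lambda\sigma.
\]
Substituting into \eqref{eq:ode},
\[
Cug'(u)=S(u)\big(C-J(u)g(u)\big)-(C-\lambda\sigma)g(u).
\]
Let $u\to c$. The left-hand side tends to $0$, and so does the first term on the right. Indeed, in types (a) and (b), $C-Jg=o(|u-c|)$ and $S$ has at most a simple pole at $c$. In type (c), $S(c)=0$ by \eqref{eq:ode}. Hence $C=\lambda\sigma$, and
\begin{equation}\label{eq:key}
CK=JS,\qquad Cug'=S\,(C-Jg).
\end{equation}

We claim that $\lambda$ and $C$ are positive. In types (a) and (b), $C=g(c)>0$. In type (c), if $C<0$, then $J$ is negative at both ends of the gap of $c$, while $J(c)=1$. By \eqref{eq:key}, $K$ would have further zeros in that gap, contrary to Lemma~\ref{lem:K}.

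Thus $J>0$ on $\R$. By \eqref{eq:key}, every gap zero $c'$ satisfies $S(c')=0$ and then $g'(c')=0$. So $c'=u^*=c$. In types (a) and (b) there is therefore no gap, and $w$ has two coordinates. In type (c) there is exactly one gap, and
\[
w_1<c<w_2<0<w_3.
\]

\textbf{Step 4: type (c) is impossible.} We first show that $\phi_2=m$. From \eqref{eq:dL} and $\partial_{\phi_2}K(c)=\int_0^{w_2}c\,(u-c)^{-2}du$, the calculation of Step 2 gives
\[
\partial_{\phi_2}F=-\int_0^{w_2}g(u)\,du,\qquad
\partial_{\phi_2}\theta=\int_0^{w_2}\frac{g(u)-C}{(u-c)^2}\,du.
\]
Since $\nabla_w\theta\ne0$, we can vary $\phi_2$ and adjust $w$ so that $\theta$ stays $0$. By \eqref{eq:lagrange}, the derivative of $F$ along this path is
\[
\partial_{\phi_2}F-\frac1\lambda\partial_{\phi_2}\theta=\int_{w_2}^0\frac{J(u)g(u)-C}{\lambda(u-c)^2}\,du.
\]
On $(w_2,0)$ we have $ug'(u)>0$ because $u^*<u<0$, and $K(u)<0$ by Lemma~\ref{lem:K}. So \eqref{eq:key} gives $S<0$ and $Jg>C$ there, and the derivative is positive. If $\phi_2>m$, lowering $\phi_2$ would produce a candidate with smaller $F$. Hence $\phi_2=m\le\phi_1$.

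Write $K(u)=1-n+u\sum_i\phi_i/(u-w_i)$, where $n=\phi_1+\phi_2+\phi_3$. The equation $K(c)=0$ becomes
\[
\frac{\phi_2}{w_2-c}-\frac{\phi_1}{c-w_1}=\frac{n-1}{|c|}-\frac{\phi_3}{w_3+|c|}>0.
\]
Since $\phi_2\le\phi_1$, the point $c$ lies to the right of the midpoint of its gap:
\begin{equation}\label{eq:mid}
w_2-c<c-w_1.
\end{equation}

On $[w_1,w_2]$ define $W(u)=|u|^{1-n}\prod_i|u-w_i|^{\phi_i}$. It vanishes at both endpoints, and $W'/W=K/u$. By \eqref{eq:ode} and \eqref{eq:key}, $(Wg)'=WS/u=CW'/J$. Integrate this over the gap and then integrate by parts, to obtain
\begin{equation}\label{eq:zero}
\int_{w_1}^{w_2}W(u)\,\frac{u-c}{J(u)^2}\,du=0.
\end{equation}

The rational function $S$ vanishes at $c$ and is asymptotic to $\sigma/u^2$ at infinity. So $S(u)=\sigma(u-c)/\prod_i(u-w_i)$, and inside the gap
\[
(\log W)'(u)=-\frac{(u-c)J(u)}{\lambda D(u)},\qquad
D(u)=|u|\,(w_3-u)\,(u-w_1)(w_2-u)>0.
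\]
Let $0<x<w_2-c$. The factors $|u|$ and $w_3-u$ are decreasing in $u$. By \eqref{eq:mid}, the product $(u-w_1)(w_2-u)$ is smaller at $c+x$ than at $c-x$. Thus $D(c+x)<D(c-x)$. Since $J$ is symmetric about $c$, integration from $c$ gives $W(c+x)<W(c-x)$.

The part of the integral in \eqref{eq:zero} over $|u-c|<w_2-c$ is therefore negative. By \eqref{eq:mid}, the rest of the gap lies to the left of $c$, where the integrand is negative. This contradicts \eqref{eq:zero}.

\textbf{Step 5: two coordinates.} After scaling, $w=(1-x,-x)$ and $\phi=(a,b)$, with $x\in(0,1)$ and $a,b\ge m$. Then $F=I_x(a,b)$. Differentiating the convolution integral for $f$ gives
\[
\frac{f'(0)}{f(0)}=\frac1{x(1-x)}\Big(\frac{a-1}{a+b-2}-x\Big).
\]
In type (a), $f'(0)=-g'(0)=0$, so $x=(a-1)/(a+b-2)$. In type (b), $b\ge2m$, and $-g'(-x)$ is the value of $f'(0)$ with $b+2$ in place of $b$. So $x=(a-1)/(a+b)$. In both cases Lemma~\ref{lem:beta} gives $F\ge\alpha^*(m)$.
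\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Proof of 1.} First let $d\ge3$ and $\alpha<\alpha^*(m)$. For nonconstant $v$, the vector $w=v-\nu(v)\one$ has entries of both signs, so it is admissible because $2m>2$. It is a limit of regular vectors at which $F<\alpha^*(m)$. At these vectors, Proposition~\ref{prop:extremal} shows that $g'<0$ at every gap zero, and Proposition~\ref{prop:local} gives \eqref{eq:C}. Hence \eqref{eq:C} holds at $w$, and $\nabla^2\nu(v)\preceq0$ by \eqref{eq:hessnu}.

So $\nu$ is concave on every segment that avoids the line $\R\one$. As $d\ge3$, every segment is a limit of such segments, and $\nu$ is concave on $\R^d$ by continuity. The case $\alpha=\alpha^*(m)$ follows because $\nu_\alpha^\phi(v)$ is continuous in $\alpha$.

Concavity for $d=3$ gives
\[
\VaR_\alpha(p_1)-\VaR_{1-\alpha}(p_1)=\nu(e_1)+\nu(-e_1)\le0,
\]
where $e_i$ denotes a coordinate vector. Hence $\alpha^*(m)\le1/2$. For $d=2$, $\nu(v)-v_2$ is a positively homogeneous function of $v_1-v_2$. It is concave exactly when $\nu(e_1)+\nu(-e_1)\le0$, that is, when $\alpha\le1/2$. The case $d=1$ is trivial.

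\textbf{Proof of 2.} Relabel so that $(i,j,k)=(1,2,3)$, and put $a=\phi_1$ and $b=\phi_2+\phi_3$. Choose $x$ with $I_x(a,b)=\alpha$, and let $w=(1-x,-x,-x,0,\dots,0)$. This vector is admissible, and $F(w)=\alpha$, so $\nu(w)=0$.

Write $g_+=g(1-x)$ and $g_-=g(-x)$. The identity $q^\top w=0$ and the second row of $Hw=q$ give
\[
a(1-x)g_+=bxg_-,\qquad(b+1)x\,g'(-x)=g_-+a(1-x)(g_+-g_-).
\]
Therefore $(b+1)x\,g'(-x)=g_-\big((a+b)x-(a-1)\big)$. If $\alpha$ exceeds the stated bound, then $x>(a-1)/(a+b)$ and $g'(-x)>0$. The direction $h=e_2/\phi_2-e_3/\phi_3$ satisfies $q^\top h=0$, and by \eqref{eq:qH},
\[
h^\top Hh=-g'(-x)\Big(\frac1{\phi_2}+\frac1{\phi_3}\Big)<0.
\]
By \eqref{eq:hessnu}, $\nu$ is not concave.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cap}}

\begin{proof}
\textbf{Coherence.} We have $\kappa(v)=\min_{i,j}(\phi-e_i+2e_j)^\top v/(n+1)$. This is a minimum over probability vectors, so $\kappa$ is coherent. Only the concavity of $\tilde\nu$ needs proof.

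Suppose $\nu(v)<\kappa(v)$. Then $v$ is nonconstant, and $w=v-\nu(v)\one$ satisfies
\begin{equation}\label{eq:cap}
\phi^\top w+2\min_iw_i>\max_iw_i.
\end{equation}
This forces $\sum_{i:w_i>0}\phi_i>1$, so $w$ is admissible. Nearby regular vectors also satisfy \eqref{eq:cap}. For them, Lemma~\ref{lem:mode} gives $g'(\min_iw_i)<0$, so $g'<0$ at all gap zeros by Lemma~\ref{lem:unimodal}. Proposition~\ref{prop:local} and \eqref{eq:hessnu} now show that $\nabla^2\nu\preceq0$ on the open set $\{\nu<\kappa\}$.

On any segment, let $\ell$ be the affine function that agrees with $\tilde\nu$ at the endpoints. Then $\ell\le\kappa$, because $\kappa$ is concave. Suppose $\tilde\nu<\ell$ somewhere, and take a maximal interval on which this holds. On that interval $\tilde\nu=\nu<\kappa$, so $\tilde\nu$ is concave there. It equals $\ell$ at both ends of the interval, which is a contradiction. Hence $\tilde\nu$ is concave.

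\textbf{Error bound.} Assume $v$ is nonconstant, and let $\bar v=\phi^\top v/n$. Then
\[
\bar v-\kappa(v)=\frac{\bar v-\min_iv_i+\spn(v)}{n+1}\le\frac{2\spn(v)}n.
\]
Let $x=\nu_{1/2}^\phi(v)$ and $w=v-x\one$. The variable $w^\top G$ has median $0$, mean $\mu=n(\bar v-x)$ and variance $\varsigma^2=\sum_i\phi_iw_i^2$. A mean and a median differ by at most one standard deviation, so $|\mu|\le\varsigma$.

We use the Berry--Esseen inequality in the form of \cite{shevtsova}: if the $X_k$ are independent and centered with total variance $\varsigma^2$, then
\[
\sup_t\Big|\PP\Big(\sum_kX_k\le\varsigma t\Big)-\Phi(t)\Big|\le0.56\,\varsigma^{-3}\sum_k\E|X_k|^3,
\]
where $\Phi$ is the standard normal distribution function. Split each $G_i$ into $N$ independent gamma variables of shape $\phi_i/N$. A gamma variable of shape $\epsilon$ has third absolute central moment at most $2\epsilon+2\epsilon^3$. Letting $N\to\infty$ gives
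\[
\big|\tfrac12-\Phi(-\mu/\varsigma)\big|\le1.12\,\varsigma^{-3}\sum_i\phi_i|w_i|^3\le1.12\,\spn(v)/\varsigma.
\]
Since $|\Phi(t)-\frac12|\ge0.34|t|$ for $|t|\le1$, we get $|\mu|\le4\spn(v)$. For $\alpha\le1/2$, it follows that
\[
\nu(v)\le x\le\bar v+\frac{4\spn(v)}n\le\kappa(v)+\frac{6\spn(v)}n.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:robust}}

\begin{proof}
\textbf{Proof of 1.} By Theorem~\ref{thm:main} and Proposition~\ref{prop:equiv}, $\calD_\alpha(\phi_{s,a})$ is the smallest valid set, and each VaR in \eqref{eq:bellman} is a minimum over it. For $P\in\calD^\phi$, the ordinary Bellman operator of $(P,\pi)$ therefore dominates the operator in \eqref{eq:bellman}. This gives $V^{P,\pi}\ge V^{\phi,\pi}$. Equality holds when every row of $P$ attains the minimum at $V^{\phi,\pi}$.

Let the rows of $P^*$ attain the minima at $V^{\phi,*}$, and let $\pi^*$ be greedy for $V^{\phi,*}$. Then $V^{\phi,*}$ solves the ordinary optimality equation for $P^*$, and $V^{\phi,\pi^*}=V^{\phi,*}$. Hence
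\[
V^{P^*,\pi}\le V^{\phi,*}\le V^{P,\pi^*}\qquad\text{for all }\pi\text{ and all }P\in\calD^\phi,
\]
so $(\pi^*,P^*)$ is a saddle point.

\textbf{Proof of 2.} By Theorem~\ref{thm:cap} and the same argument, $\min_{P\in\tilde\calD^\phi}V^{P,\pi}$ solves \eqref{eq:bellman} with $\tilde\nu$ in place of $\nu$. The lower bound follows from $\tilde\nu\le\nu$. The vectors $r(s,a,\cdot)+\gamma V^{\phi,\pi}$ have span at most $2\bar R/(1-\gamma)$. So the two operators differ at $V^{\phi,\pi}$ by at most $12\bar R/((1-\gamma)\underline n)$, and the contraction property gives the upper bound.

\textbf{Proof of 3.} Take one action and a state $s_0$ with three absorbing successors, with posterior $\mathrm{Dirichlet}(m,m,m)$. Let $v\in\R^3$ be the rewards on the three transitions from $s_0$, and let all other rewards be $0$. The BRMDP value at $s_0$ is $\nu(v)$, which is not concave by Theorem~\ref{thm:main}. A worst-case value over a fixed set of kernels is an infimum of linear functions of $v$, and is therefore concave.
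\end{proof}

\subsection*{Proof of Corollary \ref{cor:convex}}

\begin{proof}
If $Q$ is bounded and concave on $\mathcal Z$, then $x\mapsto\sup_bQ(x,b)$ is concave, and so is each argument of $\nu$ in the equation. By Theorem~\ref{thm:main}, $\nu$ is concave and monotone, so the right-hand side is concave. The right-hand side defines a $\gamma$-contraction in the sup norm. Its fixed point is the uniform limit of the concave iterates started from $Q=0$. For $\tilde\nu$, use Theorem~\ref{thm:cap}.
\end{proof}

\end{document}
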